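\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\ind}{\mathbf{1}}

\title{Invitation Incentives Make Submodular Procurement\\ in Social Networks Computationally Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies procurement over a social network when the requester's valuation is monotone submodular and can be queried on the suppliers who have been invited. We show that the incentive to invite is a source of computational hardness, already on trees of depth two. Normalize the requester's reserve cost to $1$, fix $\rho\ge1$, and ask for social cost at most $\rho\cdot\OPT+\varepsilon$ from an incentive compatible mechanism that is individually rational and weakly budget balanced in every run. Without invitation incentives, polynomially many queries give $\varepsilon=e^{-\rho}$. With invitation incentives and unlimited computation, $\rho=2$ and $\varepsilon=0$ are possible at depth two. With invitation incentives and $2^{o(n)}$ queries on $n$ suppliers, we prove that the best $\varepsilon$ is exactly $1/(\rho+1)$ for deterministic mechanisms and at least $1/(4\rho)$ for randomized ones. A posted price that pays no referral reward attains the deterministic bound on every network. The reason is that, in the worst case, such mechanisms can pay almost nothing for inviting a team that does the whole job almost for free. For succinctly described valuations, the same bounds hold for polynomial-time mechanisms unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
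\end{abstract}

\section{Introduction}

In a diffusion auction, the participants learn about the market from one another. The organizer wants each of them to invite her neighbours, although those neighbours will compete with her. Li \textit{et al.}~\cite{li17} introduced this setting and showed that VCG gives the right incentives but may run a deficit. Takanashi \textit{et al.}~\cite{takanashi} showed that exact efficiency, truthfulness, individual rationality and budget balance are incompatible. Later work characterized truthful payments~\cite{li20} and designed budget-feasible~\cite{liu}, combinatorial~\cite{fang} and randomized~\cite{zhang} mechanisms. Guo \textit{et al.}~\cite{guo25} showed that payments can be computed in polynomial time for polynomial-time allocation rules that are monotone in the invitations.

Guo, Hao and Li~\cite{guo22} brought combinatorial procurement into this setting. Their mechanisms divide the market by distance from the requester and buy from one division after another. A supplier is never compared with those she invites, and she earns nothing by inviting them. The authors argue that non-monotone allocation rules lead to intractable payments. They close with two questions: can a truthful mechanism give a \emph{strong} incentive to propagate information, and what can be done for other types of valuation?

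We study both questions for monotone submodular valuations, the standard generalization of their heterogeneous-goods model. Without a network this class is well behaved: greedy algorithms become truthful, budget-balanced, polynomial-time auctions with no loss in approximation~\cite{deng}. We prove that on a network they cannot.

Normalize the requester's total reserve cost to $1$. A mechanism has a \emph{$(\rho,\varepsilon)$-guarantee} if its expected social cost is at most $\rho\cdot\OPT+\varepsilon$. The results below concern mechanisms that are incentive compatible in expectation, are individually rational and weakly budget balanced in every run, and can evaluate the valuation only on invited suppliers.

\begin{itemize}
\item \textbf{Strong incentives are intractable} (Theorem~\ref{thm:reward}). If a mechanism asks at most $\exp(n^{0.3})$ value queries, there is a tree of depth two on which one supplier's invitations lower the cost of the job from almost $1$ to almost $0$, yet raise her utility by only $O(n^{-1/50})$. With unlimited computation she can be given a constant share of the saving.
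\item \textbf{The exact price in social cost} (Theorems~\ref{thm:cost} and~\ref{thm:upper}). For fixed $\rho\geq 1$ and $2^{o(n)}$ queries, the best deterministic $\varepsilon$ is $1/(\rho+1)$. Randomization gains at most a factor of four. No such mechanism has any bound on social cost that tends to zero with $\OPT$.
\item \textbf{The oracle is not the cause} (Theorem~\ref{thm:np}). The same bounds hold for polynomial-time mechanisms and succinct valuations, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{itemize}

Table~\ref{tab} shows that the hardness disappears if any one requirement is dropped. The optimal deterministic mechanism buys division by division and pays no rewards. So, in this worst-case measure, the design principle of~\cite{guo22} cannot be improved by a deterministic polynomial-time mechanism. We know of no earlier computational lower bound that is caused by invitation incentives.

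\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Requirements & Best $\varepsilon$ for fixed $\rho\ge1$ & Reference\\
\midrule
all but invitation incentives & at most $e^{-\rho}$ & Proposition~\ref{prop:greedy}\\
all but budget balance & at most $e^{-\rho}$ & Proposition~\ref{prop:nobudget}\\
all but polynomially many queries & $0$ (depth two, $\rho\ge2$) & Proposition~\ref{prop:vcg}\\
all, deterministic & exactly $1/(\rho+1)$ & Theorems~\ref{thm:cost}, \ref{thm:upper}\\
all, randomized & between $1/(4\rho)$ and $1/(\rho+1)$ & Theorems~\ref{thm:cost}, \ref{thm:upper}\\
\bottomrule
\end{tabular}
\caption{Guarantees for monotone submodular valuations.}\label{tab}
\end{table}

The closest work in technique is that of Dughmi and Vondr\'ak~\cite{dv}, who iterate a symmetry-gap construction~\cite{vondrak} to prove hardness for truthful combinatorial auctions. From them we take the idea of hiding one half of a set behind a product-like function, and of repeating this over logarithmically many levels. Their argument uses the incentives of a bidder whose private type is a whole submodular function. Here the valuation belongs to the requester, every private cost is a single number, and truthfulness in costs is easy. Our levels are linked by invitations, and the contradiction comes from the budget. The succinct encoding follows Dobzinski and Vondr\'ak~\cite{dobv1,dobv2}.

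Section 2 gives the model. Section 3 describes what is possible when one requirement is dropped. Sections 4 and 5 prove the lower bounds, and Section 6 gives the matching mechanism.

\section{Networked Reverse Auction Model}

A social network is a directed graph on a requester $p$ and a set $N$ of suppliers, all reachable from $p$. Its \emph{depth} is the largest distance $d(p,i)$. Supplier $i$ has a private cost $c_i\ge0$ and a private set of neighbours $r_i$. She reports a cost $c_i'$ and invites a set $r_i'\subseteq r_i$. A supplier is \emph{informed} if $p$ can reach her along invitations.

Doing the whole job herself costs the requester $1$. Hiring a set $S$ saves her $v(S)\in[0,1]$ of this cost. We write $v(i\mid S)=v(S\cup\{i\})-v(S)$ and $c(S)=\sum_{i\in S}c_i$. We assume that $v(\emptyset)=0$ and that $v$ is \emph{monotone submodular}: $v(i\mid S)\ge v(i\mid S')\ge0$ for $S\subseteq S'$ and $i\notin S'$. In the heterogeneous-goods model of~\cite{guo22}, $v(S)$ is the total reserve cost of the goods that $S$ covers. The \emph{social cost} and its optimum are
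\[
\SC(S)=c(S)+1-v(S),\qquad \OPT=\min_{S\subseteq N}\SC(S).
\]

A mechanism sees the names and reports of the informed suppliers, and it may know an upper bound $n$ on $|N|$. It may ask \emph{value queries} $v(S)$ for sets $S$ of informed suppliers, and it learns nothing about the others. It may toss coins. It hires a set $S$ of informed suppliers and pays $x_i\ge0$ to each informed supplier. The utility of $i$ is $x_i-c_i\ind[i\in S]$.

\begin{definition}
A mechanism is \textbf{individually rational} (IR) if a truthful supplier has non-negative utility in every run.
\end{definition}

\begin{definition}
A mechanism is \textbf{$\delta$-incentive compatible} ($\delta$-IC) if, whatever the others report, no report $(c_i',r_i')$ gives supplier $i$ an expected utility more than $\delta$ above that of $(c_i,r_i)$. It is \textbf{IC} if this holds with $\delta=0$.
\end{definition}

\begin{definition}
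A mechanism is \textbf{weakly budget balanced} (WBB) if $\sum_ix_i\le v(S)$ in every run. For $\Lambda\ge1$, it is \textbf{$\Lambda$-bounded} if $\sum_ix_i\le\Lambda$ in every run.
\end{definition}

A WBB mechanism is $1$-bounded, which is the budget condition of~\cite{guo22}. Our lower bounds assume only $\Lambda$-boundedness.

\begin{definition}
A mechanism has a \textbf{$(\rho,\varepsilon)$-guarantee} on a class of instances if, under truthful reports, $\E[\SC(S)]\le\rho\cdot\OPT+\varepsilon$ on each of them.
\end{definition}

All the hard instances have the following form.

\begin{definition}
A \textbf{broom} is an instance in which $p$ has a single neighbour $0$, the \textbf{hub}, with $v(\{0\})=1$. All other suppliers, the \textbf{leaves}, are neighbours of the hub and have no neighbours of their own.

Given a number $B$, a broom is \textbf{poor} if $v(S)-c(S)\le1/B$ for every set $S$ of leaves. A set $Z$ of leaves is a \textbf{decisive team} if $v(Z)=1$, $c(Z)\le1/B^2$, and deleting $Z$ leaves a poor broom.
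\end{definition}

\section{Greedy and VCG Mechanisms}

The three mechanisms in this section use standard methods and serve as benchmarks. Each drops one requirement.

\subsection{Procurement without Diffusion or without a Budget}

The first is the ratio-greedy rule of Jin \textit{et al.}~\cite{jin}, with the payments of Deng \textit{et al.}~\cite{deng}.

\begin{proposition}\label{prop:greedy}
If all suppliers are informed regardless of the reports, there is a deterministic IC, IR and WBB mechanism that asks polynomially many queries and has a $(\rho,e^{-\rho})$-guarantee for every $\rho\ge1$.
\end{proposition}

\begin{proof}
Start with $S=\emptyset$. While some $i\notin S$ has $c_i<v(i\mid S)$, add one such $i$ with the least ratio $c_i/v(i\mid S)$, breaking ties by name. A winner who lowers her cost still wins. Paying each winner her critical cost is therefore IC and IR~\cite{myerson}, and this cost is found by rerunning the rule without her.

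Suppose that $i$ is added to the set $S_i$. If she reports more than $v(i\mid S_i)$, she is not chosen earlier, and from that step on she is not eligible. Hence $x_i\le v(i\mid S_i)$, and these terms sum to $v(S)$.

Fix a set $W$, and let $w=v(W)$ and $C=c(W)$. By submodularity, whenever $v(S)<w-C$, some member of $W$ has ratio at most $C/(w-v(S))<1$. So if $0<C<w$, the final set satisfies
\[
v(S)-c(S)\ge\int_0^{w-C}\Big(1-\frac{C}{w-z}\Big)dz=w-C-C\ln\frac wC\ge w-\rho C-e^{-\rho}w .
\]
The last step is $\ln x\le x-1$ with $x=e^{-\rho}w/C$. If $C=0$ the rule reaches surplus $w$, and if $C\ge w$ the final bound is negative or zero. Thus $\SC(S)\le\rho\,\SC(W)+e^{-\rho}$ in all cases.
\end{proof}

\begin{proposition}\label{prop:nobudget}
On every network, the same guarantee is achieved with polynomially many queries by an IC and IR mechanism. On brooms with at most $n$ suppliers it is $n$-bounded.
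\end{proposition}

\begin{proof}
Run the previous mechanism on the informed suppliers, and pay each of them an extra $|r_i'|$. The auction gives a supplier at most $1$ for any report, and at least $0$ for her true cost. Withholding an invitation loses at least $1$. If she invites everyone, her true cost is a best report.
\end{proof}

\subsection{Procurement with Unlimited Computation}

The next mechanism is the network VCG mechanism of~\cite{li17} with doubled costs.

\begin{proposition}\label{prop:vcg}
There is a deterministic IC, IR and WBB mechanism with a $(2,0)$-guarantee on networks of depth at most two. If $B\ge16$ and the hub of a broom has cost at least $1/2$, it raises her utility by more than $2/5$ for inviting a decisive team.
\end{proposition}

\begin{proof}
Let $X$ be the set of suppliers within distance two in the reported network, and let $X_{-i}$ be the same set after $i$ is deleted. Put $J(W)=v(W)-2c'(W)$ and $\Phi(Y)=\max_{W\subseteq Y}J(W)$. Hire a set $S\subseteq X$ with $J(S)=\Phi(X)$, and pay each $i\in X$
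\[
x_i=c_i'\ind[i\in S]+\tfrac12\big(\Phi(X)-\Phi(X_{-i})\big).
\]
This is IR. The report of $i$ affects neither $X_{-i}$ nor whether $i\in X$. Up to a term that she cannot change, her utility is half of $J(S)$ evaluated at her true cost. A truthful report maximizes this over the largest possible $X$, so the mechanism is IC.

Fix $d\in\{1,2\}$. The sets $Y_i=X\setminus X_{-i}$ with $d(p,i)=d$ are disjoint. Let $Y$ be their union. As $J$ is submodular,
\[
\sum_{i:\,d(p,i)=d}\big(\Phi(X)-\Phi(X_{-i})\big)\le\sum_{i:\,d(p,i)=d}\big(J(S)-J(S\setminus Y_i)\big)\le J(S)-J(S\setminus Y)\le J(S).
\]
The last step uses $J(S\setminus Y)\ge J(S)-J(S\cap Y)\ge0$. Hence the payments total at most $c'(S)+J(S)\le v(S)$. For every $W\subseteq X$ we have $\SC(S)\le1-J(S)\le1-J(W)\le2\,\SC(W)$.

Finally, the hub's utility is $\Phi(X)/2$. It is at most $1/(2B)$ without the team and at least $1/2-1/B^2$ with it.
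\end{proof}

\section{Why Mechanisms with Few Queries Fail}

The hub's utility must not fall when she invites more people. Suppose that she is rewarded for bringing a decisive team. We add suppliers around the team in stages. At each stage the mechanism cannot tell the enlarged group from a slightly worse group in which nothing is hidden. After logarithmically many stages the group is nearly useless, but the hub has kept her reward. She can then bring a second team, and so on, until the budget is exhausted.

\subsection{Diluting a Team}

Fix an integer $h\ge1$, and write $z^+=\max\{z,0\}$. For an integer $L\ge1$, reals $a,b\ge0$ and $s=a+b$, define
\[
g_L(a,b)=\begin{cases}
s & \text{if } s\le h,\\[2pt]
h+L-\dfrac{\big((2L+h-s)^+\big)^2}{4L} & \text{if } s\ge h \text{ and } |a-b|\le h,\\[8pt]
h+L-\dfrac{(h+L-\max\{a,b\})^+\,(L-\min\{a,b\})^+}{L} & \text{if } |a-b|\ge h.
\end{cases}
\]
The formulas agree where the cases meet, so $g_L$ is continuous. Let $L'$ be the random integer that equals each of $0$ and $2L$ with probability $1/(4L)$, and each of $1,\dots,2L-1$ with probability $1/(2L)$. For $L=0$, put $g_0(a,b)=\min\{a+b,h\}$ and $L'=0$.

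\begin{lemma}\label{lem:gadget}
For all integers $L,a,b\ge0$ the following hold.
\begin{enumerate}
\item For every set $A$, the function $S\mapsto g_L(|S\cap A|,|S\setminus A|)$ is monotone submodular.
\item $g_L(a,0)=\min\{a,h+L\}$.
\item If $|a-b|\le h$, then $g_L(a,b)=\E\min\{a+b,h+L'\}$.
\item $\E\sqrt{L'}\le\sqrt{8L/9}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $L=0$ is immediate, so let $L\ge1$.

(1) For fixed $b$, and all but finitely many real $a$, we claim that
\[
\frac{\partial g_L}{\partial a}=\ind[a<h+L]\Big(1-\frac{\omega}{L}\Big)^+,\qquad
\omega=\Big(\operatorname{median}\Big\{b-h,\ \frac{a+b-h}{2},\ b\Big\}\Big)^+.
\]
There are four regions to check.
\begin{itemize}
\item If $s\le h$, then $\omega=0$ and both sides equal $1$.
\item If $s\ge h$ and $|a-b|\le h$, then $\omega=(s-h)/2$ and the derivative is $(1-\omega/L)^+$. Here $a\ge h+L$ forces $\omega\ge L$.
\item If $a-b\ge h$, then $\omega=b$ and the derivative is $\ind[a<h+L](L-b)^+/L$.
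\item If $b-a\ge h$, then $\omega=b-h$ and the derivative is $\ind[a<L](1-\omega/L)^+$. Here $a\ge L$ forces $\omega\ge L$.
\end{itemize}
Since $\omega$ is non-decreasing in $a$ and $b$, the displayed expression is non-negative and non-increasing in both. Integrating shows the same for $g_L(a+1,b)-g_L(a,b)$. The function $g_L$ is symmetric, so this proves (1).

(2) For $a\ge h$ we have $g_L(a,0)=h+L-(h+L-a)^+$, and for $a\le h$ we have $g_L(a,0)=a$.

(3) Both sides are functions of $s$. They equal $s$ for $s\le h$ and are constant for $s\ge h+2L$. For $1\le j\le2L$, the increase of the left side from $s=h+j-1$ to $s=h+j$ is $(4L-2j+1)/(4L)$. This equals $\Pr[L'\ge j]$, which is the increase of the right side.

(4) $\E\sqrt{L'}$ is the trapezoid-rule value of $\frac1{2L}\int_0^{2L}\sqrt x\,dx=\sqrt{8L/9}$. The trapezoid rule never overestimates the integral of a concave function.
\end{proof}

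Fix an integer $M\ge h$. Let $L_0=M-h$, and draw $L_t$ from $L_{t-1}$ as $L'$ is drawn from $L$. Define
\[
\varphi_t(s)=\E\min\{s,h+L_t\}\quad(t\ge0),\qquad H_t(a,b)=\E\,g_{L_{t-1}}(a,b)\quad(t\ge1).
\]
Each $\varphi_t$ is concave and non-decreasing, $\varphi_t(s)=s$ for $s\le h$, and $\varphi_0(s)=\min\{s,M\}$. By Lemma~\ref{lem:gadget}, $H_t$ also defines monotone submodular functions, and
\begin{gather}
H_t(a,0)=\varphi_{t-1}(a),\label{eq:axis}\\
H_t(a,b)=\varphi_t(a+b)\quad\text{if }|a-b|\le h,\label{eq:band}\\
\varphi_t(s)\le h+\E\sqrt{sL_t}\le h+\sqrt{sM(8/9)^t}.\label{eq:decay}
\end{gather}
So a group of quality $\varphi_{t-1}$ can be hidden inside a group that appears to have quality $\varphi_t$, and the quality decays geometrically.

\subsection{Counterexample Networks}\label{sec:networks}

Given integers $B\ge16$ and $h\ge1$, set
\[
K=B^2,\qquad M=2B^3h,\qquad T=\Big\lceil\frac{5\ln B}{\ln(9/8)}\Big\rceil .
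\]
Since $5\ln2/\ln(9/8)<29.5$, we have
\begin{equation}\label{eq:param}
(8/9)^T\le B^{-5},\qquad 2^T\le B^{30},\qquad T\le30\log_2B\le B^2/2 .
\end{equation}
Take disjoint \emph{groups} $N_1,\dots,N_K$ of $M2^T$ names each. Together they have at most $2B^{35}h$ names. Every leaf has cost $1/(B^2M)$.

For $1\le k\le K$, $0\le t\le T$ and $Z\subseteq N_k$ with $|Z|=M2^t$, let $\mathcal B(k,t,Z)$ be the broom with leaves $N_1\cup\dots\cup N_{k-1}\cup Z$ and valuation
\begin{equation}\label{eq:val}
v(S)=\min\Big\{1,\ \ind[0\in S]+\frac1M\Big(\sum_{j<k}\varphi_T(|S\cap N_j|)+\varphi_t(|S\cap Z|)\Big)\Big\}.
\end{equation}
For $t\ge1$ and $A\subseteq Z$, the \emph{planted} broom $\mathcal B(k,t,Z;A)$ is the same, except that the last term is
\[
H_t\big(|S\cap A|,\ |S\cap(Z\setminus A)|\big).
\]
Sums and truncations preserve monotone submodularity, so these are valid instances. Let $\mathcal P_k=\mathcal B(k,T,N_k)$, and let $\mathcal P_0$ be the broom with no leaves.

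\begin{lemma}\label{lem:poor}
Each $\mathcal P_k$ is poor. In $\mathcal B(k,0,Z)$, the set $Z$ is a decisive team, and deleting it leaves $\mathcal P_{k-1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:decay} and \eqref{eq:param}, $xM$ leaves from one group of $\mathcal P_k$ contribute to $v(S)-c(S)$ at most
\[
\frac hM+\sqrt{\frac{x}{B^5}}-\frac{x}{B^2}\le\frac1{2B^3}+\frac1{4B^3}.
\]
There are at most $B^2$ groups, so $\mathcal P_k$ is poor. In $\mathcal B(k,0,Z)$ we have $|Z|=M$, so $v(Z)=1$ and $c(Z)=1/B^2$.
\end{proof}

\subsection{Strong Incentives Are Intractable}

\begin{theorem}\label{thm:reward}
Let $B\ge16$ be an integer, $n\ge B^{70}$, $\Lambda\ge1$ and $c\in(0,1]$. Suppose that, on brooms with at most $n$ suppliers, a mechanism is $B^{-4}$-IC, IR and $\Lambda$-bounded, and asks at most $\exp(n/B^{70})$ queries. Then one of these brooms has a hub of cost $c$ and a decisive team such that inviting the team, in addition to all other leaves, raises the hub's expected utility by at most $2\Lambda/B^2$.
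\end{theorem}

For $\Lambda=1$ and $B=\lfloor n^{1/100}\rfloor$, this is the bound $O(n^{-1/50})$ of the introduction.

\begin{proof}
Take $h=\lfloor n/(3B^{35})\rfloor\ge n/(4B^{35})$, so that all the brooms of Section~\ref{sec:networks} have at most $n$ suppliers. Give the hub cost $c$. Let $U(\mathcal B)$ be her expected utility in $\mathcal B$ when everyone is truthful. Her utility in each such run lies in $[0,\Lambda]$.

Fix $k$, $t\ge1$ and $Z$. List $Z$ in order of name and pair consecutive elements. A \emph{random half} $A$ of $Z$ contains one element of each pair, chosen independently and uniformly.

\emph{Step 1: the hub may invite only the hidden half.} Suppose that in $\mathcal B(k,t,Z;A)$ she does not invite $Z\setminus A$. By \eqref{eq:axis}, the mechanism then sees exactly $\mathcal B(k,t-1,A)$. Hence
\begin{equation}\label{eq:invite}
U(\mathcal B(k,t-1,A))\le U(\mathcal B(k,t,Z;A))+B^{-4}.
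\end{equation}

\emph{Step 2: the mechanism cannot find the hidden half.} Fix its coins and run it on $\mathcal B(k,t,Z)$. The queries of this run do not depend on $A$. For a queried set $S$, the \emph{imbalance} $|S\cap A|-|S\cap(Z\setminus A)|$ is a sum of at most $M2^{T-1}\le B^{33}h$ independent uniform signs. By Hoeffding's inequality, its absolute value exceeds $h$ with probability at most
\[
2\exp\big(-h/(2B^{33})\big)\le2\exp\big(-n/(8B^{68})\big).
\]
The probability that this happens for some query is at most
\[
2\exp\Big(-\frac n{B^{70}}\Big(\frac{B^2}8-1\Big)\Big)\le2e^{1-B^2/8}\le B^{-4}.
\]
If it happens for no query, then by \eqref{eq:band} the run on $\mathcal B(k,t,Z;A)$ is identical. Averaging over the coins gives
\begin{equation}\label{eq:hide}
\E_A\,U(\mathcal B(k,t,Z;A))\le U(\mathcal B(k,t,Z))+\Lambda B^{-4}.
\end{equation}

\emph{Step 3: the reward survives dilution.} Let $Z_T=N_k$, and let $Z_{t-1}$ be a random half of $Z_t$ for $t=T,\dots,1$. Apply \eqref{eq:invite} and \eqref{eq:hide} at each level. By \eqref{eq:param},
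\[
\E\,U(\mathcal B(k,0,Z_0))\le U(\mathcal P_k)+2T\Lambda B^{-4}\le U(\mathcal P_k)+\Lambda/B^2 .
\]

\emph{Step 4: the budget runs out.} Subtract $U(\mathcal P_{k-1})$ and sum over $k$:
\[
\sum_{k=1}^K\Big(\E\,U(\mathcal B(k,0,Z_0))-U(\mathcal P_{k-1})\Big)\le U(\mathcal P_K)-U(\mathcal P_0)+K\Lambda/B^2\le2\Lambda .
\]
So some $k$ and some $Z_0$ satisfy $U(\mathcal B(k,0,Z_0))-U(\mathcal P_{k-1})\le2\Lambda/B^2$. Lemma~\ref{lem:poor} completes the proof.
\end{proof}

Each valuation in this proof hides only one level. It is the hub's utility that passes through all $T$ levels. This is why the argument does not conflict with Proposition~\ref{prop:greedy}.

\subsection{Consequences for the Social Cost}

A mechanism that cannot reward the hub must keep hiring her after she has brought cheaper competitors.

\begin{lemma}\label{lem:hire}
Take the broom and team given by Theorem~\ref{thm:reward} for the cost $c$, and let $0<c'<c$. Let $y$ be the probability that the hub is hired when her cost is $c$ and the team is absent. Let $y'$ be this probability when her cost is $c'$ and the team is present. Then
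\[
(c-c')(y-y')\le3\Lambda/B^2 .
\]
Moreover, in the first instance $\OPT\le c$ and $\E[\SC]\ge yc+(1-y)(1-1/B)$. In the second, $\OPT\le1/B^2$ and $\E[\SC]\ge y'c'$.
\end{lemma}

\begin{proof}
Let $u_-(z)$ and $u_+(z)$ be the hub's truthful expected utility at cost $z$, without and with the team. Write $\delta=B^{-4}$. Then
\[
u_-(c')\ge u_-(c)+(c-c')y-\delta,\qquad u_+(c')\ge u_-(c')-\delta,\qquad u_+(c)\ge u_+(c')-(c-c')y'-\delta .
\]
These hold because she could, respectively, report $c$, leave out the team, or report $c'$. Adding them gives
\[
(c-c')(y-y')\le u_+(c)-u_-(c)+3\delta\le3\Lambda/B^2.
\]
The remaining claims follow from the definitions of a poor broom and a decisive team.
\end{proof}

\begin{theorem}\label{thm:cost}
Let $\rho,\Lambda\ge1$ and $\eta\in(0,1)$. Let $B\ge16\rho\Lambda/\eta$ be an integer and $n\ge B^{70}$. Suppose that a mechanism satisfies the hypotheses of Theorem~\ref{thm:reward} and has a $(\rho,\varepsilon)$-guarantee on brooms with at most $n$ suppliers. Then $\varepsilon>(1-\eta)/(4\rho)$. If the mechanism is deterministic, then $\varepsilon>(1-\eta)/(\rho+1)$.
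\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:hire} with some $c\in[1/(2\rho),1/2]$ and with $c'=(1-\eta/4)c$. The choice of $B$ gives
\[
\frac1B\le\frac{\eta c}8,\qquad\frac{\rho}{B^2}\le\frac{\eta c}8,\qquad\frac{3\Lambda}{B^2}<\frac{\eta^2c}{16}.
\]
As $c-c'=\eta c/4$, the lemma implies $y-y'<\eta/4$.

\emph{Deterministic mechanisms.} Take $c=1/(\rho+1)$ and suppose that $\varepsilon\le(1-\eta)c$. In the first instance the guarantee is at most $\rho c+\varepsilon\le1-\eta c<1-1/B$, so $y=1$. In the second it is at most $\eta c/8+(1-\eta)c<c'$, so $y'=0$. This is a contradiction.

\emph{Randomized mechanisms.} Take $c=1/(2\rho)$ and suppose that $\varepsilon\le(1-\eta)c/2$. If $y\le1/2$, then in the first instance
\[
\E[\SC]\ge\frac{c+1-1/B}2>\frac12+\frac{(1-\eta)c}2\ge\rho c+\varepsilon .
\]
Hence $y>1/2$. In the second instance $y'c'\le\eta c/8+(1-\eta)c/2$, so
\[
y'\le\frac12\cdot\frac{1-3\eta/4}{1-\eta/4}\le\frac12-\frac\eta4 .
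\]
Thus $y-y'>\eta/4$, again a contradiction.
\end{proof}

\begin{corollary}\label{cor}
Consider an IC, IR and WBB mechanism that asks at most $Q(n)$ queries on brooms with at most $n$ suppliers.
\begin{enumerate}
\item If $Q(n)=2^{o(n)}$, a $(\rho,\varepsilon)$-guarantee on all brooms, with $\rho\ge1$, requires $\varepsilon\ge1/(4\rho)$. For a deterministic mechanism it requires $\varepsilon\ge1/(\rho+1)$.
\item If $Q(n)=2^{o(n)}$, there is no non-decreasing function $f$ with $\lim_{x\to0}f(x)=0$ such that $\E[\SC]\le f(\OPT)$ on all brooms.
\item If $n$ is large and $Q(n)\le\exp(n^{1/4})$, the mechanism has no $(n^{1/100},\,n^{-1/100}/8)$-guarantee on brooms with at most $n$ suppliers.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), fix $\eta$ and $B$ in Theorem~\ref{thm:cost}, take $n$ large, and then let $\eta\to0$.

For (2), choose $c\le1/2$ with $f(c)\le1/4$, and apply Lemma~\ref{lem:hire} with $c'=c/2$ and a large $B$. The first instance gives $(1-y)(1-1/B)\le1/4$, so $y\ge2/3$. The second gives $y'\le2f(B^{-2})/c\le1/3$. Hence $c/6\le3/B^2$, which fails for large $B$.

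For (3), apply Theorem~\ref{thm:cost} with $\rho=n^{1/100}$, $\eta=1/2$, $\Lambda=1$ and $B=\lceil32\rho\rceil$.
\end{proof}

For comparison with (3), Proposition~\ref{prop:greedy} gives a $(\ln n,1/n)$-guarantee when no invitations are needed.

\section{Hardness for Succinct Valuations}

We now remove the oracle. As in~\cite{guo22}, each supplier has a public \emph{ability} $a_i$. Here it is a bit string, which the mechanism reads once $i$ is informed. The valuation is $v(S)=\Val(\{a_i:i\in S\})$ for one fixed polynomial-time function $\Val$. An instance is \emph{valid} if this $v$ satisfies the assumptions of Section 2 on $N$. Mechanisms need to have their properties only on valid instances. The mechanisms of Propositions~\ref{prop:greedy} and~\ref{prop:nobudget} and of Section 6 run in polynomial time in this model.

We use two known facts.
\begin{itemize}
\item \emph{List-decodable codes}~\cite{stv,gs}. For every $\ell$ and $\xi>0$ there is a map $\Enc:\{0,1\}^\ell\to\{-1,1\}^h$ with $h=\mathrm{poly}(\ell/\xi)$, computable in time $\mathrm{poly}(\ell/\xi)$. Given $z\in\{-1,1\}^h$, all $x$ with $\langle z,\Enc(x)\rangle\ge\xi h$ can be listed in time $\mathrm{poly}(\ell/\xi)$.
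\item \emph{Unique-SAT}~\cite{vv}. Call a formula \emph{Yes} if it has exactly one satisfying assignment and \emph{No} if it has none. If polynomial-size circuits separate Yes from No formulas, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{itemize}
We encode formulas and their assignments by $\ell$ bits each. The next lemma is a standard use of the minimax theorem; see Lipton and Young~\cite{ly}.

\begin{lemma}\label{lem:minimax}
Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix a polynomial $\sigma$ and a constant $\zeta>0$. For infinitely many $\ell$ there are distributions $\mu_{\rm Y}$ and $\mu_{\rm N}$, on Yes and No formulas of length $\ell$, such that every circuit $C$ of size at most $\sigma(\ell)$ with outputs in $[0,1]$ has $\E_{\mu_{\rm Y}}C-\E_{\mu_{\rm N}}C\le\zeta$.
\end{lemma}

\begin{proof}
Suppose not. For every large $\ell$, the minimax theorem gives a distribution over such circuits with $\E\,C(\psi)-\E\,C(\psi')>\zeta$ for every Yes formula $\psi$ and No formula $\psi'$. By Hoeffding's inequality and a union bound, some $O(\ell/\zeta^2)$ circuits have an average within $\zeta/3$ of $\E\,C$ on all $2^\ell$ inputs. Comparing this average with a fixed threshold separates Yes from No formulas.
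\end{proof}

\begin{theorem}\label{thm:np}
There is a polynomial-time function $\Val$ for which the following holds unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Take any polynomial-time mechanism, possibly randomized, that is IC, IR and WBB on valid brooms. For every integer $B\ge16$ and rational $c\in(0,1]$, some valid broom satisfies the conclusion of Theorem~\ref{thm:reward} with $\Lambda=1$. Consequently, the conclusions of parts (1) and (2) of Corollary~\ref{cor} hold for this mechanism on valid brooms.
\end{theorem}

\begin{proof}
\emph{Abilities.} Use the code with $\xi=B^{-33}$. Let $h$ be its length, and take $K,M,T$ and the groups from Section~\ref{sec:networks}. Each group carries formulas $\psi_1,\dots,\psi_T$ of length $\ell$. The ability of a leaf lists $B$ and $\ell$ in unary, her group, her name, and the formulas of her group. The hub's ability is a special symbol.

Let $Z_T$ be the whole group. Suppose that $Z_t$ is defined. Its number of pairs is a multiple of $h$ and is at most $B^{33}h$. A string $x$ \emph{selects} a half of $Z_t$: repeat $\Enc(x)$ until there is one sign for each pair, and let that sign choose one element of the pair. If $\psi_t$ is Yes, let $Z_{t-1}$ be the half selected by its satisfying assignment.

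\emph{Decoding.} Given $S\subseteq Z_t$, we can list in polynomial time a set of strings that contains every $x$ for whose half the imbalance of $S$ exceeds $h$ in absolute value. Indeed, the imbalance is the inner product of the repeated codeword with a vector over $\{-1,0,1\}$ determined by $S$. If it exceeds $h$ in absolute value, then one of the at most $B^{33}$ blocks of length $h$ contributes more than $\xi h$ in absolute value. That block of the vector is the average of two sign vectors, obtained by replacing all zeros by $+1$ or all by $-1$. So it suffices to list-decode these two vectors and their negatives, for every block.

\emph{The function $\Val$.} It is given by \eqref{eq:val}, with the term of each group computed as follows. Let $S$ be the part of the queried set in that group, and start with $t=T$.
\begin{enumerate}
\item If $t=0$, return $\varphi_0(|S|)$.
\item Compute the list for $S$ and $Z_t$. If no string on it satisfies $\psi_t$, return $\varphi_t(|S|)$.
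\item Otherwise $Z_{t-1}$ is now known. If $S\not\subseteq Z_{t-1}$, return $H_t(|S\cap Z_{t-1}|,|S\setminus Z_{t-1}|)$. If $S\subseteq Z_{t-1}$, decrease $t$ and go to step 1.
\end{enumerate}
The chain $L_t$ has polynomially many states and rational transition probabilities. So $\varphi_t$ and $H_t$, and hence $\Val$, can be computed exactly in polynomial time. On malformed inputs $\Val$ returns $0$.

Suppose that $\psi_{t+1},\dots,\psi_T$ are Yes, that $\psi_1,\dots,\psi_{t-1}$ are No, and that $S\subseteq Z_t$. If $|S|\le h$, the procedure returns $|S|$, as do $\varphi_t$ and $H_t$. If $|S|>h$, the imbalance at each level above $t$ is $|S|$, so the procedure reaches level $t$. If $t=0$ or $\psi_t$ is No, it returns $\varphi_t(|S|)$. If $\psi_t$ is Yes, it returns $H_t(|S\cap Z_{t-1}|,|S\setminus Z_{t-1}|)$ in every case, by \eqref{eq:axis} and \eqref{eq:band}.

Now let the groups before $k$ be complete and carry only No formulas. Let the leaves from group $k$ be $Z_t$, with formulas as in the last paragraph. The instance is then $\mathcal B(k,t,Z_t)$ if $t=0$ or $\psi_t$ is No, and $\mathcal B(k,t,Z_t;Z_{t-1})$ if $\psi_t$ is Yes. In particular it is valid.

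\emph{The reward survives dilution.} Draw all Yes formulas from $\mu_{\rm Y}$ and all No formulas from $\mu_{\rm N}$, independently. Let $U_{k,t}$ be the hub's expected utility in the first of these two instances, and $U^*_{k,t}$ her expected utility in the second.

In the second instance she may leave out $Z_t\setminus Z_{t-1}$. The mechanism then sees the first instance for level $t-1$, with the same distribution of abilities. Hence $U_{k,t-1}\le U^*_{k,t}$.

The two instances for level $t$ differ only in $\psi_t$. Fix the other formulas, their satisfying assignments and the mechanism's coins. Then the hub's utility, rounded down to a multiple of $\zeta=B^{-4}/2$, is computed from $\psi_t$ by a circuit. Its size is bounded by a polynomial $\sigma(\ell)$ that depends only on $B$, $c$ and the mechanism. Choose $\ell$, $\mu_{\rm Y}$ and $\mu_{\rm N}$ by Lemma~\ref{lem:minimax} for this $\sigma$ and $\zeta$. Averaging over what was fixed gives $U^*_{k,t}\le U_{k,t}+B^{-4}$.

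These two inequalities replace \eqref{eq:invite} and \eqref{eq:hide}. Steps 3 and 4 of Theorem~\ref{thm:reward} now give a $k$ for which the hub's gain from the team $Z_0$, averaged over the formulas, is at most $2/B^2$. Some choice of formulas attains this bound.

Lemma~\ref{lem:hire}, Theorem~\ref{thm:cost} and parts (1) and (2) of Corollary~\ref{cor} use the query bound only through this conclusion. In their proofs $\rho$, $\eta$ and $c$ can be taken rational, so the last claim follows.
\end{proof}

\section{Networked Procurement Auction for Submodular Valuations}

\subsection{Market Division}

Following~\cite{guo22}, order the informed suppliers by their distance from $p$ in the reported network, and break ties by name.

\begin{lemma}\label{lem:order}
A supplier's report changes neither the set of suppliers who precede her nor their order.
\end{lemma}

\begin{proof}
A path that uses an edge leaving $i$ has length more than $d(p,i)$. So the invitations of $i$ do not affect which suppliers lie at each distance up to $d(p,i)$.
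\end{proof}

\subsection{Mechanism Characterization}

Algorithm~\ref{alg} posts prices in this order. Its selection rule is the online cost-scaled greedy rule of Nikolakaki \textit{et al.}~\cite{nikolakaki}, with a general scaling factor. Deng \textit{et al.}~\cite{deng} implement such rules by posted prices. What is new here is that the rule is optimal, even though the mechanism sees all reports before it decides.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The reports of the informed suppliers, and $\rho\ge1$}
\Output{The hired set $S$ and the payments $\boldsymbol x$}
$\theta\leftarrow1/(\rho+1)$, $S\leftarrow\emptyset$, $\boldsymbol x\leftarrow\boldsymbol 0$\;
\For{each informed supplier $i$, by distance and then by name}{
\If{$c_i'\le\theta\, v(i\mid S)$}{$x_i\leftarrow\theta\, v(i\mid S)$, $S\leftarrow S\cup\{i\}$\;}
}
\caption{Networked Reverse Auction with Posted Prices (RAN-PP)}\label{alg}
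\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $\rho\ge1$, every network and every monotone submodular valuation, RAN-PP is IR, IC and WBB, asks at most $n$ queries, and has a $(\rho,1/(\rho+1))$-guarantee.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:order}, each supplier faces a price that does not depend on her report, so the mechanism is IR and IC. The payments sum to $\theta v(S)\le v(S)$. One query per supplier suffices.

Fix a set $W$. Each $i\in W\setminus S$ refused her price, so $c_i>\theta v(i\mid S)$ by submodularity. Hence
\[
v(W)-v(S)\le\sum_{i\in W\setminus S}v(i\mid S)\le c(W)/\theta .
\]
Since $c(S)\le\theta v(S)$ and $(1-\theta)/\theta=\rho$,
\[
\SC(S)\le\theta+(1-\theta)\big(1-v(S)\big)\le\theta+(1-\theta)\big(1-v(W)\big)+\rho\,c(W)\le\frac1{\rho+1}+\rho\,\SC(W).\qedhere
\]
\end{proof}

\section{Conclusion and Discussion}

For submodular procurement, invitation incentives, budget balance and polynomial time together are far more costly than any two of them. With all three, a supplier cannot be guaranteed a substantial reward for a decisive invitation. The best deterministic trade-off in social cost is then that of a posted price offered division by division.

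The lower bounds have limits. They use the fact that uninvited suppliers are unknown to the mechanism. They need a bound on payments in every run, and a bound in expectation is not covered. They concern the whole class of monotone submodular valuations, and they do not imply hardness for explicitly listed bundles of goods or for homogeneous goods. It remains open where the randomized optimum lies between $1/(4\rho)$ and $1/(\rho+1)$, and which subclasses of submodular valuations allow strong incentives in polynomial time.

\end{document}
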